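# How to Stop the Clock on StopGrads: A Short Proof of Convergence for Flow Map Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow maps are trained with stopgrad objectives whose updates need not descend any loss. Shen et al. and, concurrently, Nath et al. showed that the idealized training dynamics converge nonetheless: the learned map is at all times a composition of its initialization with the true flow map. We prove this theorem with one substitution, shared by the Eulerian and Lagrangian objectives. If each jump from $t$ to $u$ is read at optimization time $\log((u-t)/\varepsilon)$, the training equations become the ordinary flow map identities, and the closed forms can be read off. The same idea handles non-uniform weights, and shows that improved MeanFlow converges exponentially without flow-matching pretraining.

## 1 Introduction

A stop gradient (*stopgrad*) lets a model regress onto a target built from its own predictions while the optimizer treats that target as data. Stopgrads are standard in reinforcement learning [11] and in the training of *flow maps*, which replace the numerical integration of an ODE by a few learned jumps [3–7].

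However, the target moves whenever the model does. The resulting update, a *semi-gradient*, is in general not the gradient of any functional [1, 8], so convergence does not follow from a descent argument.

Recently, Shen et al. [1] analyzed four such objectives: MeanFlow, improved MeanFlow (iMF), and slim Eulerian and Lagrangian self-distillation (ESD and LSD). The statement they designate as their main result, [1, Proposition 1], solves the functional semi-gradient flow in closed form and deduces convergence. Their proof conjugates the dynamics by the true flow, separately in the Eulerian and Lagrangian cases. Nath et al. [2] reach the same formulas by the method of characteristics. Both approaches solve a differential equation in optimization time. This paper removes that step:

⋆ **We prove the convergence theorem with one substitution** (§3). The substitution eliminates optimization time from both training equations. The proof uses only the chain rule, uniqueness for the sampling ODE, and continuity.

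⋆ **We recover the exponential rates, existence of solutions, and uniqueness of the stationary flow map** as short consequences (§4.1).

⋆ **We apply the same idea to weighted objectives and to iMF trained from scratch** (§4.2–4.3). The first is the setting of [2]. The second removes the pretraining assumption that [1] makes for iMF.

To keep the path from loss to limit self-contained, we also prove the stopgrad regression principle [1, Theorem 1]. No result of [1] or [2] is assumed.

## 2 Stopgrads for Flow Maps: from Losses to Dynamics

**Stopgrad regression.** Let $\mathbf x\sim\mu$ be an input and $\mathbf y$ a label. Consider

$$
\mathcal L[f]=\tfrac12\,\mathbb E\big\|f(\mathbf x)-\mathrm{SG}\{T[f,\mathbf y](\mathbf x)\}\big\|^2,
\qquad T[f,\mathbf y]=P[f]+Q[f]\,\mathbf y+R\,\mathbf y .
$$

The first variation $\delta\mathcal L[f;h]$ is the derivative in direction $h$ with the argument of $\mathrm{SG}$ held fixed. We call $f$ *stationary* if $\delta\mathcal L[f;h]=0$ for all $h$ in a given perturbation class $\mathcal D\subseteq L^2(\mu)$.

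> **Theorem 1 (Stopgrad regression principle [1]).** Let $S\subseteq\mathbb R^n$ be open. Suppose that every nonempty open subset of $S$ has positive $\mu$-mass, that $\operatorname{supp}\mu\subseteq\bar S$, and that $C^1_c(S)\subseteq\mathcal D$. Suppose $\mathcal L[f]<\infty$ and that the semi-gradient
> $$g[f]:=f-T\big[f,\mathbb E[\mathbf y\mid\mathbf x]\big]$$
> is continuous on $\bar S$. Then $\delta\mathcal L[f;h]=\mathbb E\big[g[f](\mathbf x)\cdot h(\mathbf x)\big]$, and $f$ is stationary if and only if $g[f]=0$ on $\operatorname{supp}\mu$.

The proof is in §A.

**Flow maps.** Let $\mathbf x_t$ interpolate between noise and data, with velocity $v(t,x)=\mathbb E[\dot{\mathbf x}_t\mid\mathbf x_t=x]$. As in [1], we assume that $v$ is $C^1$ on $[0,1]\times\mathbb R^d$ and $K$-Lipschitz in $x$. By standard ODE theory [12], the problem

$$
\dot X_s=v(s,X_s),\qquad X_t=x \tag{1}
$$

has a unique solution $X_s=:F^*(t,s,x)$. The *true flow map* $F^*$ is $C^1$, and $F^*(t,u,\cdot)$ is $e^{K|u-t|}$-Lipschitz.

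Let $\mathcal A=\{0\le t\le u\le1\}$. For a map $F$ on $\mathcal A\times\mathbb R^d$, define the Eulerian and Lagrangian residuals

$$
E_v[F]:=\partial_tF+(\partial_xF)\,v(t,x),
\qquad
L_v[F]:=\partial_uF-v(u,F).
$$

Both vanish at $F^*$. The identity $L_v[F^*]=0$ is (1), and $E_v[F^*]=0$ holds because $F^*(s,u,X_s)=X_u$ does not depend on $s$.

**The four objectives.** Write $F=x+(u-t)f$, and let $w(t,x):=f(t,t,x)$ be the model's own velocity. We have

$$
\partial_tF=-f+(u-t)\partial_tf,\qquad
\partial_uF=f+(u-t)\partial_uf,\qquad
\partial_xF=I+(u-t)\partial_xf .
$$

With input $(t,u,\mathbf x_t)$ and label $\dot{\mathbf x}_t$, the semi-gradients are therefore as follows.

| Objective | Target $T$ | Semi-gradient $g[f]$ | $g[f]$ at $u=t$ |
|---|---|---|---|
| MeanFlow [3] | $\dot{\mathbf x}_t+(u-t)(\partial_tf+\partial_xf\,\dot{\mathbf x}_t)$ | $-E_v[F]$ | $w-v$ |
| iMF [4] | $\dot{\mathbf x}_t+(u-t)(\partial_tf+\partial_xf\,w)$ | $-E_w[F]+w-v$ | $w-v$ |
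| Slim ESD [1] | $(u-t)\partial_tf+(\partial_xF)\,w$ | $-E_w[F]$ | $0$ |
| Slim LSD [1] | $w(u,F)-(u-t)\partial_uf$ | $L_w[F]$ | $0$ |

**Semi-gradient flow.** Training is modeled by $\partial_\tau f_\tau=-g[f_\tau]$, where $\tau$ is optimization time. For the last three objectives, [1] assumes perfect flow-matching pretraining, meaning $w_0=v$. The last column shows that $w_\tau=v$ then holds for all $\tau$, so an added flow-matching loss contributes no update. Multiplying by $u-t$ leaves two equations:

$$
\text{Eulerian (MeanFlow, iMF, slim ESD):}\qquad \partial_\tau F_\tau=(u-t)\,E_v[F_\tau], \tag{2}
$$

$$
\text{Lagrangian (slim LSD):}\qquad \partial_\tau F_\tau=-(u-t)\,L_v[F_\tau]. \tag{3}
$$

Solutions are meant in the classical sense. They are continuous on $[0,\infty)\times\mathcal A\times\mathbb R^d$. On the interior, where $\tau>0$ and $0<t<u<1$, they are differentiable in $(\tau,t,u,x)$ and satisfy the equation.

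## 3 Convergence of Functional Semi-Gradient Flow by One Substitution

> **Theorem 2 (Convergence [1, Proposition 1]).** Let $F_0$ be $C^1$ with $F_0(t,t,x)=x$. For $\tau\ge0$ and $(t,u)\in\mathcal A$, write $\varepsilon=e^{-\tau}(u-t)$.
>
> **(a) Eulerian.** If $F_\tau$ solves (2), then
> $$F_\tau(t,u,x)=F_0\big(u-\varepsilon,\;u,\;F^*(t,u-\varepsilon,x)\big). \tag{4}$$
>
> **(b) Lagrangian.** If $F_\tau$ solves (3), then
> $$F_\tau(t,u,x)=F^*\big(t+\varepsilon,\;u,\;F_0(t,t+\varepsilon,x)\big). \tag{5}$$
>
> In both cases, $F_\tau(t,u,x)\to F^*(t,u,x)$ as $\tau\to\infty$, for every $(t,u,x)$.

The times $u-\varepsilon$ and $t+\varepsilon$ are the "hand-off" times of [1]. The idea of the proof is to assemble a single map from the whole training run, taking longer jumps from later checkpoints. With a logarithmic schedule, this map has zero residual.

*Proof.* For a constant $\varepsilon>0$, define

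$$
\boxed{\;G(t,u,x):=F_{\log\frac{u-t}{\varepsilon}}(t,u,x),\qquad u-t\ge\varepsilon.\;} \tag{6}
$$

Then $G=F_0$ where $u-t=\varepsilon$. At interior points the chain rule gives, with $\tau=\log\frac{u-t}{\varepsilon}$,

$$
E_v[G]=E_v[F_\tau]-\frac{\partial_\tau F_\tau}{u-t},
\qquad
L_v[G]=L_v[F_\tau]+\frac{\partial_\tau F_\tau}{u-t}. \tag{7}
$$

So (2) says that $E_v[G]=0$, and (3) says that $L_v[G]=0$.

Now fix an interior point $(\tau,t,u,x)$ and take the constant to be $\varepsilon=e^{-\tau}(u-t)$, so that $G(t,u,x)=F_\tau(t,u,x)$.

**(a)** The function $s\mapsto G(s,u,F^*(t,s,x))$ has derivative $E_v[G]=0$ on $(t,u-\varepsilon)$. Its values at the two endpoints are the two sides of (4).

**(b)** Since $L_v[G]=0$, the curve $s\mapsto G(t,s,x)$ solves $\dot X_s=v(s,X_s)$ on $(t+\varepsilon,u)$. It starts at $F_0(t,t+\varepsilon,x)$ and ends at $F_\tau(t,u,x)$, which gives (5).

Both formulas extend to boundary points by continuity. As $\tau\to\infty$ we have $\varepsilon\to0$, and both right-hand sides tend to $F^*(t,u,x)$ because $F_0$ is the identity on the diagonal. ∎

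The proof does not differentiate $F^*$ in its initial data or run the flow backward. It therefore holds whenever $v$, $F_0$ and $F^*$ are continuous and (1) has unique forward solutions.

## 4 Consequences and Extensions

### 4.1 Rates, Existence, and Stationary Points

> **Corollary 1.** Let $F_0$ be as in Theorem 2.
>
> **(i) Rate.** In both cases,
> $$\|F_\tau(t,u,x)-F^*(t,u,x)\|\le c\,e^{-\tau}(u-t),$$
> with one finite $c$ for all $(t,u)\in\mathcal A$ and all $x$ in any given bounded set. On all of $\mathbb R^d$, one may take $c=\sup\|E_v[F_0]\|$ in case (a). In case (b), one may take $c=e^{K(u-t)}\sup\|\partial_ub_0\|$, where $b_0(t,u,x):=F^*(u,t,F_0(t,u,x))$.
>
> **(ii) Existence.** Formulas (4) and (5) define solutions of (2) and (3).
>
> **(iii) Stationarity.** If $E_v[F_0]=0$ or $L_v[F_0]=0$, then $F_0=F^*$.

The proof is in §B. The global constants in (i) are those of [1].

By (iii) and the table in §2, the semi-gradients of MeanFlow and iMF vanish only at the true flow map. For iMF, the diagonal first forces $w=v$. The same conclusion holds for slim ESD and LSD among models with $w=v$.

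### 4.2 Weighted Objectives

Nath et al. [2] take gradients in the unweighted $L^2$ inner product, which multiplies the update by the sampling density $\rho$. In our argument, this replaces the logarithm in (6) by an integral.

> **Proposition 1 (Weighted flow; cf. [2, Theorem 1]).** Multiply the right-hand sides of (2) and (3) by a continuous function $\rho:\mathcal A\times\mathbb R^d\to(0,\infty)$. Fix $t<u$ and $x$. For $0\le q\le u-t$, put
> $$\lambda(q):=\rho\big(u-q,u,F^*(t,u-q,x)\big)\ \text{ in case (a)},\qquad \lambda(q):=\rho(t,t+q,x)\ \text{ in case (b)}.$$
> Then (4) and (5) hold with the unique $\varepsilon\in(0,u-t]$ satisfying
> $$\int_\varepsilon^{u-t}\frac{dq}{q\,\lambda(q)}=\tau. \tag{8}$$
> Moreover $\varepsilon\le e^{-\tau\min\lambda}(u-t)$, so $F_\tau(t,u,x)\to F^*(t,u,x)$.

The proof is in §C.

### 4.3 Improved MeanFlow without Pretraining

If $w_0\ne v$, then iMF transports along a velocity that is itself being learned, and (2) no longer describes training. The substitution (6) still eliminates $\tau$.

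> **Proposition 2 (iMF from scratch).** Let $f_\tau(t,u,x)$ be $C^1$ on $[0,\infty)\times\mathcal A\times\mathbb R^d$ and solve $\partial_\tau f_\tau=-g[f_\tau]$ for the iMF semi-gradient. Suppose $\|f_0(t,u,x)\|\le B(1+\|x\|)$. Then
> $$\|F_\tau(t,u,x)-F^*(t,u,x)\|\le C\,(1+\|x\|)\,e^{-\tau}(u-t),$$
> where $C$ depends only on $B$, $K$ and $\max_s\|v(s,0)\|$.

The proof is in §D. The exponent is the same as with perfect pretraining.

## 5 Related work

**Convergence of flow map training.** Theorem 2 is due to Shen et al. [1]. In each of the two cases, they compose $F_\tau$ with the true flow, pass to the gap variable $q=u-t$, solve a linear transport equation in $(\tau,q)$, and undo the composition using the backward flow. Their Lagrangian case also differentiates that backward flow in its initial data.

Nath et al. [2] prove the weighted version by the method of characteristics, as outlined in their §3.2. Even for $\rho=1$, that method calls for a separate system for each equation:

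$$
\dot t=-(u-t),\quad \dot x=-(u-t)\,v(t,x)
\qquad\text{and}\qquad
\dot u=u-t,\quad \dot F=(u-t)\,v(u,F).
$$

Each system must be traced back to $\tau=0$ and identified with (1) by a change of time. In this work, **one map serves both cases, no differential equation other than (1) is solved, and no transformation has to be undone**.

The underlying geometry is common to all three proofs. The surface $e^{-\tau}(u-t)=\varepsilon$ is a union of characteristics of either equation, and the quantity $e^{-\tau}(u-t)$ already appears in [1]. Our contribution is the identity (7), which says that on this surface the training equation is the stationary equation.

Wang et al. [9] study the complementary question of finite-sample error for MeanFlow.

**Flow map identities.** The Eulerian and Lagrangian characterizations of $F^*$ are classical, and Boffi et al. [5, 6] developed them into training objectives. Step (a) of our proof is the constancy along trajectories that underlies consistency models [7]. It is also how [1] proves uniqueness of stationary points. In §D we differentiate the exact flow along a perturbed trajectory, a device taken from the Alekseev–Gröbner formula [13, §I.14].

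**Stopgrads and semi-gradients.** The term semi-gradient comes from reinforcement learning [11]. Stationary points of stopgrad losses are characterized in [1, 8, 10]. Our proof of Theorem 1 condenses the conditioning and bump-function argument of [1], and we claim no new idea there.

## 6 Discussion

We proved convergence of stopgrad flow map training by reducing its dynamics to its stationarity condition. The reduction also explains the hand-off. The map $G$ obeys the same equation as $F^*$, but takes the boundary data $F_0$ on $u-t=\varepsilon$ in place of the identity on $u-t=0$. Training longer moves this boundary toward the diagonal, where every initialization is exact.

**Limitations.** The results concern classical solutions of population dynamics in function space. They do not cover finite networks or finite step sizes, and the latter can cause divergence [2]. Proposition 2 bounds every $C^1$ solution but does not construct one. For slim ESD and LSD, we keep the pretraining assumption of [1].

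## A Proof of Theorem 1 (Stopgrad Regression Principle)

Write $g=g[f]$. The residual $r:=f(\mathbf x)-T[f,\mathbf y](\mathbf x)$ is square integrable, and $\mathbb E[r\mid\mathbf x]=g(\mathbf x)$ because $T$ is affine in $\mathbf y$. Hence, for $h\in\mathcal D$,

$$
\delta\mathcal L[f;h]
=\frac{d}{da}\Big|_{a=0}\tfrac12\,\mathbb E\|r+a\,h(\mathbf x)\|^2
=\mathbb E[r\cdot h(\mathbf x)]
=\mathbb E[g(\mathbf x)\cdot h(\mathbf x)].
$$

If $g=0$ on $\operatorname{supp}\mu$, this vanishes for every $h$.

Otherwise, continuity on $\bar S$ gives a point $z\in S$ with $g(z)\ne0$. Choose a smooth bump $\varphi\ge0$ with $\varphi(z)>0$ and compact support in the open set $\{x\in S: g(x)\cdot g(z)>0\}$. Put $h=\varphi\,g(z)\in\mathcal D$. Then $g\cdot h$ is nonnegative, and it is positive on a nonempty open subset of $S$. So $\delta\mathcal L[f;h]>0$. ∎

## B Proof of Corollary 1

**(i)** Fix $(t,u,x)$ and regard the right-hand side of (4) or (5) as a function $\Psi(\varepsilon)$ on $[0,u-t]$. Since $\Psi(0)=F^*(t,u,x)$, any Lipschitz constant of $\Psi$ serves as $c$. The derivative $\Psi'$ is continuous in $(\varepsilon,t,u,x)$, so it is bounded when $x$ is.

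For the global constants, in case (a) we have

$$
\Psi'(\varepsilon)=-E_v[F_0]\big(u-\varepsilon,u,F^*(t,u-\varepsilon,x)\big).
$$

In case (b), $\Psi(\varepsilon)=F^*(t,u,b_0(t,t+\varepsilon,x))$, and $F^*(t,u,\cdot)$ is $e^{K(u-t)}$-Lipschitz.

**(ii)** Define $F_\tau$ by (4) or (5). It is jointly $C^1$ and equals $F_0$ at $\tau=0$. The associated map $G$ in (6) is given by the same formula with $\varepsilon$ held constant.

For (4), $G(s,u,X_s)$ is constant along every solution of (1), so $E_v[G]=0$. For (5), $L_v[G]=0$ by the definition of $F^*$. Every interior point satisfies $\tau=\log\frac{u-t}{\varepsilon}$ for some $\varepsilon>0$, so (7) gives (2) or (3) there.

**(iii)** The constant family $F_\tau\equiv F_0$ solves (2) or (3). By Theorem 2 it converges to $F^*$. ∎

## C Proof of Proposition 1 (Weighted Flow)

The function $\lambda$ is continuous and positive on $[0,u-t]$. The integral in (8) therefore decreases strictly from $+\infty$ to $0$ as $\varepsilon$ runs over $(0,u-t]$, which determines $\varepsilon$. Bounding $\lambda$ below by its minimum gives $\varepsilon\le e^{-\tau\min\lambda}(u-t)$.

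The case $\tau=0$ is trivial. Let $\tau>0$, and first suppose $0<t<u<1$. Put

$$
\theta(q):=\int_\varepsilon^q\frac{dr}{r\,\lambda(r)},
\qquad\text{so that}\qquad \theta(\varepsilon)=0,\quad\theta(u-t)=\tau .
$$

**(a)** With $X_s=F^*(t,s,x)$ and $t<s<u-\varepsilon$,

$$
\frac{d}{ds}F_{\theta(u-s)}(s,u,X_s)=E_v[F]-\frac{\partial_\tau F}{(u-s)\,\rho(s,u,X_s)}=0 .
$$

Equating the endpoint values gives (4).

**(b)** With $Y_s=F_{\theta(s-t)}(t,s,x)$ and $t+\varepsilon<s<u$,

$$
\dot Y_s=\partial_uF+\frac{\partial_\tau F}{(s-t)\,\rho(t,s,x)}=v(s,Y_s).
$$

Since $Y_{t+\varepsilon}=F_0(t,t+\varepsilon,x)$, this gives (5).

The integral in (8) is continuous in $(\varepsilon,t,u)$ and strictly monotone in $\varepsilon$, so $\varepsilon$ depends continuously on $(t,u)$. The formulas therefore extend to $t=0$ and $u=1$. Convergence follows from $\varepsilon\to0$, as in Theorem 2. ∎

## D Proof of Proposition 2 (iMF from Scratch)

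Let $\eta:=w_0-v$. On the diagonal the flow reads $\partial_\tau w_\tau=v-w_\tau$, so $w_\tau=v+e^{-\tau}\eta$. By the table in §2,

$$
\partial_\tau F_\tau=(u-t)\big(E_{w_\tau}[F_\tau]-e^{-\tau}\eta\big).
$$

Define $G$ by (6). There $e^{-\tau}=\varepsilon/(u-t)$, so the chain rule gives

$$
\partial_tG+(\partial_xG)\Big(v+\frac{\varepsilon}{u-t}\,\eta\Big)=\frac{\varepsilon}{u-t}\,\eta . \tag{9}
$$

By continuity it suffices to treat an interior point $(\tau,t,u,x)$. Fix one, and take $\varepsilon=e^{-\tau}(u-t)$. Below, $C$ denotes constants with the stated dependence. Let $Z$ solve

$$
\dot Z_s=v(s,Z_s)+\frac{\varepsilon}{u-s}\,\eta(s,Z_s),\qquad Z_t=x,\qquad t\le s\le u-\varepsilon .
$$

On this interval $\varepsilon/(u-s)\le1$, so the vector field is $C^1$ and bounded by $C(1+\|Z_s\|)$. By Grönwall's inequality, $Z$ exists on the whole interval and $\|Z_s\|\le C(1+\|x\|)$.

Put $D(s):=(G-F^*)(s,u,Z_s)$, so that $D(t)$ is the error we want to bound. From (9) and $E_v[F^*]=0$,

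$$
D'(s)=\varepsilon\,\frac{I-\partial_xF^*(s,u,Z_s)}{u-s}\,\eta(s,Z_s).
$$

The Jacobian $J=\partial_xF^*(s,u,\cdot)$ solves $\partial_uJ=(\partial_xv)J$ with $J=I$ at $u=s$. Hence $\|J-I\|\le Ke^K(u-s)$, and so $\|D'(s)\|\le C\varepsilon(1+\|x\|)$.

At the other endpoint, $D(u-\varepsilon)=(F_0-F^*)(u-\varepsilon,u,Z_{u-\varepsilon})$. Over a jump of length $\varepsilon$, each of $F_0$ and $F^*$ moves a point $z$ by at most $C\varepsilon(1+\|z\|)$. For $F_0$ this is the hypothesis, and for $F^*$ it follows from Grönwall's inequality. Therefore

$$
\|D(t)\|\le\|D(u-\varepsilon)\|+\int_t^{u-\varepsilon}\|D'(s)\|\,ds\le C\,\varepsilon\,(1+\|x\|). \qquad\blacksquare
$$
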